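\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A consensus-based algorithm solves non-convex\\ multiplayer games without a Lipschitz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chenchene, Huang and Qiu proved that the mean-field limit of their consensus-based algorithm approaches the Nash equilibrium of an $M$-player game when the best responses have a small Lipschitz constant. They suggested that this hypothesis might be removable. We remove it for the algorithm itself, with finitely many particles and a fixed time step. With probability tending to one as the swarms grow, the algorithm stops near a global Nash equilibrium, even if the best responses are merely continuous, the equilibrium is not unique, or the best response dynamics cycles. Within their class of games, this holds for every game with Cauchy initial data and a critical noise level, for almost every game with Gaussian initial data and an interval of noise levels, and for a dense set of games at each subcritical noise level. For the mean-field limit the hypothesis cannot be removed. The exact threshold for the Lipschitz constant is $1/\sqrt{M-1}$ for vector strategies and $\sqrt{2/(M-2)}$ for scalar strategies.
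\end{abstract}
{\small{\bf Keywords:} Non-convex games, Nash equilibrium, consensus-based optimization, heavy tails, Laplace's principle.}

\section{Introduction}

Consider a game with $M\ge3$ players. Player $m\in[M]:=\{1,\dots,M\}$ chooses $x_m\in\R^d$ and pays $\TE_m(x_m;x_{-m})$, where $x_{-m}$ lists the choices of the opponents. The costs need not be convex or differentiable. We put $n:=Md$.

\begin{definition}
A point $x^*\in\R^n$ is a (global) Nash equilibrium, or NE, if $x_m^*$ minimizes $\TE_m(\cdot\,;x^*_{-m})$ over $\R^d$ for each $m\in[M]$.
\end{definition}

Global guarantees for such games usually rest on a structure that draws the iterates to the equilibrium. Recent examples are a multi-sided Polyak--{\L}ojasiewicz inequality \cite{CE} and a strongly monotone region around the NE \cite{GMK}. Consensus-based optimization (CBO) \cite{PTTM,CCTT,FKR} deals with non-convexity through a swarm of particles. It was adapted to two-player problems in \cite{HQR,BHQ}, and to multiplayer games by Chenchene, Huang and Qiu \cite{CHQ}, whose method is the subject of this paper.

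For a probability measure $\rho$ on $\R^d$ and $y\in\R^{n-d}$, the consensus point of player $m$ is
\begin{equation}
X_\alpha^m(\rho;y):=\frac{\int x\,e^{-\alpha\TE_m(x;y)}\rho(dx)}{\int e^{-\alpha\TE_m(x;y)}\rho(dx)}\,.
\end{equation}
Every player has $N$ particles, and $X_j^i\in\R^n$ collects the $i$-th particles of all players at step $j$. Indices $m,m'$ refer to blocks in $\R^d$. Indices $a,a',a''\in[n]$ refer to scalar coordinates, each of which belongs to one player. Let $Z_j:=\frac1N\sum_iX_j^i$, let $\rho_j^{m,N}$ be the empirical measure of swarm $m$, and let $v_j\in\R^n$ have the blocks $X^m_\alpha(\rho^{m,N}_j;Z_{j,-m})$. The anisotropic version of \cite[Algorithm 1]{CHQ}, with drift $\lambda$, diffusion $\sigma$ and time step $\Delta t$, reads
\begin{equation}\label{alg}
X^i_{j+1,a}=v_{j,a}+A^i_{j+1,a}\,(X^i_{j,a}-v_{j,a})\,.
\end{equation}
The multipliers $A^i_{j,a}$ are independent of the initial data and are independent copies of
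\[
A:=1-h+s\xi\,,\qquad \xi\sim\mathcal N(0,1)\,,\quad h:=\lambda\Delta t\,,\quad s:=\sigma\sqrt{\Delta t}\,.
\]
The analysis in \cite{CHQ} concerns the continuous-time mean-field limit
\begin{equation}\label{mf}
dX_t=-\lambda(X_t-v_t)\,dt+\sigma\diag(X_t-v_t)\,dB_t\,,\qquad v_{t,m}:=X^m_\alpha(\rho_t^m;z_{t,-m})\,,
\end{equation}
where $z_t:=\EE X_t$ and $\rho^m_t$ is the law of the $m$-th block of $X_t$. Suppose that the NE $x^*$ is unique, that the best responses $\bar x_m(y):=\arg\min\TE_m(\cdot\,;y)$ are $\bar c_1$-Lipschitz, and that
\begin{equation}\label{old}
2\lambda>\sigma^2\,,\qquad \bar c_1\le\frac14\min\bigg\{\frac{2\lambda-\sigma^2}{8\sqrt M(\lambda+\sigma^2)},\sqrt{\frac{2\lambda-\sigma^2}{4M\sigma^2}}\bigg\}\,.
\end{equation}
Theorem 2.3 of \cite{CHQ} states that, for large $\alpha$ and suitable initial data, $V(t):=\EE|X_t-x^*|^2$ then decays at rate $(2\lambda-\sigma^2)/2$ until it reaches a prescribed level $\varepsilon$. Condition \eqref{old} forces $\bar c_1<1/(16\sqrt M)$, so it allows only weak interaction between the players. In Remark 2.1 and Section 3.1.2 of \cite{CHQ} it is suggested that the smallness condition, or even the Lipschitz assumption, might be unnecessary. Later work established well-posedness and a quantitative mean-field limit on bounded time intervals \cite{HW}, and uniform-in-time propagation of chaos for a two-player variant with cut-off noise and strong drift \cite{BDEZ}. These results do not enlarge the class of games that the method provably solves.

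Our main result, Theorem \ref{main}, removes the Lipschitz assumption and the uniqueness of the NE for the algorithm \eqref{alg}. The iteration is unchanged, and it is stopped when the swarms have reached consensus up to a tolerance. With probability tending to one as $N\to\infty$, it stops near a NE in each of the following situations.
\begin{center}
\begin{tabular}{llll}
Games & Noise & Initial law & Number of steps\\\hline
all & $\EE|A|=1$ & Cauchy & bounded in probability\\
almost all & $s$ in an interval & e.g.\ Gaussian & polynomial in $N$\\
a dense set & any $s$ with $\EE|A|<1$ & e.g.\ Gaussian & polynomial in $N$
\end{tabular}
\end{center}
Here ``all'' refers to Assumptions \ref{A1}--\ref{A3} below, and Proposition \ref{generic} makes the other two entries precise. The noise levels do not depend on the game. The first two rows include every game covered by \cite{CHQ}. To our knowledge, earlier convergence theorems for this method give no information when the best response dynamics cycles.

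This is a finite-particle effect. For \eqref{mf} we show in Theorem \ref{mfthm} and Proposition \ref{sharp} that the exact threshold for $\bar c_1$ is
\begin{equation}\label{crit}
c_{\rm crit}:=\frac1{\sqrt{M-1}}\quad(d\ge2)\,,\qquad c_{\rm crit}:=\sqrt{\frac2{M-2}}\quad(d=1)\,.
\end{equation}

The proof of the main theorem uses the heavy tails created by multiplicative noise. Occasionally a particle travels a distance of order $N$. Its Gibbs weight is negligible, but it moves the empirical mean, to which the opponents respond, by an amount of order one. The means therefore perform a random search, and we show that this search succeeds before any swarm collapses.

Power tails of random affine recursions go back to Kesten \cite{Kes}. Their role in stochastic optimization is studied in \cite{HM}, and for CBO they are suppressed by truncation in \cite{FRRS}. That random search can find equilibria where deterministic uncoupled dynamics fail is known from \cite{HMC1,HMC2,FY,GL}, for rules designed for that purpose. The Laplace estimate and the mollifier argument of Section \ref{sec:lap} follow \cite{FKR,CHQ}. The scalar threshold uses the area contraction idea of Smith \cite{Smi} and Li and Muldowney \cite{LM}, and the genericity proof is modelled on \cite{SYC}.

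Section \ref{sec2} lists the assumptions and then treats the Laplace principle, the mean-field law and the particle algorithm, in this order. Section \ref{sec3} contains the examples. Three technical proofs are deferred to the Appendix.

\section{Global convergence}\label{sec2}

Throughout, $|\cdot|$ is the Euclidean norm and $B_r(x)$ is a closed Euclidean ball.

\paragraph{Assumptions.} The following conditions are always in force.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Each $\TE_m$ is continuous and bounded.
\item\label{A2} Each $\TE_m(\cdot\,;y)$ has a unique minimizer $\bar x_m(y)$, and $|\bar x_m(y)|\le\bar c_2$ for a constant $\bar c_2>0$.
\item\label{A3} For every $\eta>0$ there are $q,r>0$ such that, for all $m$ and $y$,
\[
\TE_m(x';y)\ge\TE_m(x;y)+q\quad\text{whenever } |x-\bar x_m(y)|\le r\text{ and }|x'-\bar x_m(y)|>\eta\,.
\]
\end{enumerate}
Define the best response map $b:\R^n\to\R^n$ by $b(z):=(\bar x_m(z_{-m}))_{m\in[M]}$. It is bounded. It is also continuous, since limits of minimizers are minimizers. The NE are its fixed points, and by Brouwer's theorem they form a nonempty compact set.

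For $h\in(0,1]$ put $F(z):=(1-h)z+hb(z)$. Parts of the main theorem use two non-degeneracy conditions.
\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{A4} Every forward orbit of $F$ that lies in a hyperplane $\{z_a=c\}$ has a NE in its closure.
\item\label{A5} The map $b$ is uniformly continuous, and for all $a,a'\in[n]$,
\[
\lim_{\eta\to0}\ \sup_{z\in\R^n,\,c\in\R}\operatorname{Leb}\{t\in[0,1]:|g(z+te_{a'})-c|\le\eta\}=0\,.
\]
Here $g=b_a$ if $a$ and $a'$ belong to different players, and $g=b_a\circ F$ otherwise.
\end{enumerate}

\begin{rmk}
Condition \ref{A3} follows from assumptions (A3) and (A4) of \cite{CHQ}, with constants uniform in $y$ as they are used there. Thus \ref{A1}--\ref{A3} hold under the hypotheses of \cite{CHQ}, even after the Lipschitz bound and the uniqueness of the NE are deleted. Condition \ref{A4} is automatic when $F$ is a contraction, in particular under \eqref{old}. Neither \ref{A4} nor \ref{A5} forces the orbits of $F$ to approach a NE; see Section \ref{sec:gen}.
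\end{rmk}

\subsection{Quantitative Laplace principle}\label{sec:lap}

\begin{proposition}\label{lap}
Let $\eta,q,r$ be as in \ref{A3}, let $\bar x:=\bar x_m(y)$, and let $\rho$ have a finite first moment and satisfy $\rho(B_r(\bar x))>0$. Then
\[
|X^m_\alpha(\rho;y)-\bar x|\le\eta+\frac{e^{-\alpha q}}{\rho(B_r(\bar x))}\int|x-\bar x|\,\rho(dx)\,.
\]
\end{proposition}
\begin{proof}
Let $E$ be the maximum of $\TE_m(\cdot\,;y)$ on $B_r(\bar x)$. The normalizing integral is at least $e^{-\alpha E}\rho(B_r(\bar x))$. Outside $B_\eta(\bar x)$ the weight is at most $e^{-\alpha(E+q)}$, and $B_\eta(\bar x)$ contributes at most $\eta$.
\end{proof}

In statements about \eqref{mf} we consider any solution whose fourth moments are locally bounded in time, as in \cite{CHQ}. The initial law does not depend on $\alpha$, and the support of each $\rho_0^m$ contains $B_{\bar c_2}(0)$. With $S_t:=\EE|X_t-z_t|^2$, It\^o's formula gives
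\begin{equation}\label{moments}
\dot z_t=\lambda(v_t-z_t)\,,\qquad \dot S_t=-(2\lambda-\sigma^2)S_t+\sigma^2|v_t-z_t|^2\,.
\end{equation}
The next consequence of Proposition \ref{lap} is proved in the Appendix.

\begin{proposition}\label{track}
For every $T>0$, $\sup_{t\le T}|v_t-b(z_t)|\to0$ as $\alpha\to\infty$.
\end{proposition}

\subsection{Global convergence in mean-field law}

\begin{thm}\label{mfthm}
Let $2\lambda>\sigma^2$, let the NE $x^*$ be unique, and let each $\bar x_m$ be $\bar c_1$-Lipschitz. Put $\kappa:=\bar c_1\sqrt{M-1}$.
\begin{enumerate}[label=(\roman*)]
\item Let $\kappa<1$ and $0<\omega<\min\{2\lambda-\sigma^2,2\lambda(1-\kappa)\}$. There is $C=C(\lambda,\sigma,\kappa,\omega)$ such that, for every $T$ and all sufficiently large $\alpha$, $V(t)\le CV(0)e^{-\omega t}$ on $[0,T]$. One may take $C=1$ if also $\omega<\omega_1:=2\lambda-\sigma^2-2|\lambda-\sigma^2|\kappa-\sigma^2\kappa^2$.
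\item Let $\kappa\le1$, or let $d=1$ and $\bar c_1<\sqrt{2/(M-2)}$. For every $\varepsilon>0$ there is $T_\varepsilon$ such that $\min_{t\le T_\varepsilon}V(t)\le\varepsilon$ for all sufficiently large $\alpha$.
\end{enumerate}
\end{thm}

\begin{rmk}
Under \eqref{old} one has $\omega_1\ge\frac{59}{64}(2\lambda-\sigma^2)$, so (i) contains the decay estimate of \cite{CHQ}. In (ii) with $d=1$, the map $b$ may expand distances.
\end{rmk}

\begin{proof}
The map $b$ is $\kappa$-Lipschitz, because $\sum_m|z_{-m}|^2=(M-1)|z|^2$. Put $f(z):=b(z)-z$. By Proposition \ref{track} and Gronwall's inequality, the solution of \eqref{moments} converges in $C^1[0,T]$, as $\alpha\to\infty$, to the solution of
\begin{equation}\label{limit}
\dot z=\lambda f(z)\,,\qquad \dot S=-(2\lambda-\sigma^2)S+\sigma^2|f(z)|^2\,.
\end{equation}
For the rest of the proof $(z,S)$ denotes this limit. Put $u:=z-x^*$ and $w:=b(z)-x^*$, so that $|w|\le\kappa|u|$. Then $V\to V_\infty:=|u|^2+S>0$ in $C^1[0,T]$.

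(i) We have $|u_t|\le e^{-\lambda(1-\kappa)t}|u_0|$ and $|f(z)|\le2|u|$. Variation of constants in \eqref{limit} gives $V_\infty(t)\le C'V(0)e^{-\omega t}$, and we take $C=2C'$. Moreover,
\[
\dot V_\infty=-(2\lambda-\sigma^2)V_\infty+2(\lambda-\sigma^2)\,u\cdot w+\sigma^2|w|^2\le-\omega_1V_\infty\,.
\]
If $\omega<\omega_1$, it follows that $\dot V\le-\omega V$ on $[0,T]$ for large $\alpha$.

(ii) The orbit stays in a cube that is forward invariant for the flow. It suffices to prove
\begin{equation}\label{avg}
\lim_{T\to\infty}\frac1T\int_0^T|f(z_t)|^2\,dt=0\,.
\end{equation}
Indeed, $x^*$ is the only zero of $f$, so \eqref{avg} makes the time average of $|u|^2$ tend to zero. Integrating the second equation in \eqref{limit} gives the same for $S$. Hence $V_\infty(T_\varepsilon)<\varepsilon$ for some $T_\varepsilon$.

If $\kappa\le1$, then $\frac d{dt}|u|^2=\lambda(|w|^2-|u|^2-|f|^2)\le-\lambda|f|^2$, which proves \eqref{avg}.

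Now let $d=1$, and suppose first that $b$ is smooth. The matrix $Db$ has zero diagonal and Frobenius norm at most $\bar c_1\sqrt M$. For every orthogonal projection $P$ of rank two, the Cauchy--Schwarz inequality gives
\[
\tr(P\,Df)=\tr\big((P-\tfrac2MI)Db\big)-2\le\sqrt{2-\tfrac4M}\;\bar c_1\sqrt M-2=:-\beta<0\,.
\]
Hence the flow of $\lambda f$ over a time $t'$ multiplies two-dimensional areas by at most $e^{-\lambda\beta t'}$. The cone with vertex $z_0$ over the arc $(z_t)_{0\le t\le T}$ has area at most $CT$. Its boundary consists of the arc and a chord. Its image under the flow has area at most $CTe^{-\lambda\beta t'}$, and is bounded by the arc $(z_t)_{t'\le t\le t'+T}$ and a curve of length at most $Ce^{Ct'}$. Stokes' theorem for the form $f\cdot dz$ yields
\[
\int_{t'}^{t'+T}|f(z_t)|^2\,dt\le CTe^{-\lambda\beta t'}+Ce^{Ct'}\,.
\]
The constants depend only on $\lambda$, $M$, $\bar c_1$ and the cube. Mollification preserves $\bar c_1$, $\bar c_2$ and the zero diagonal, so the inequality extends to Lipschitz $b$. Divide by $T$, let $T\to\infty$, and then let $t'\to\infty$ to obtain \eqref{avg}.
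\end{proof}

\subsection{Global convergence of the particle algorithm}

For a tolerance $\delta\in(0,1)$, we stop \eqref{alg} at
\begin{equation}\label{stop}
\tau:=\min\big\{j:\ |v_j-Z_j|\le\delta\ \text{ and }\ \#\{i:|X^i_j-v_j|>\delta\}\le\delta N\big\}\,.
\end{equation}
This test uses only the current particles and consensus points. Define the following constants, which do not depend on the game:
\[
\mu:=\EE|A|^{1/2}\,,\qquad \theta:=\min_{x\in[2,3],\,|v|\le1}\PP\big(v+A(x-v)\in[2,3]\big)\,,\qquad \beta_0:=\frac{\log(1/\mu)}{8\log(2/\theta^d)}\,.
\]
We have $\theta\in(0,1)$. If $\EE|A|\le1$, then $\mu<1$ by Jensen's inequality, and so $\beta_0>0$.

\begin{thm}\label{main}
Assume \ref{A1}--\ref{A3}. Let $h\in(0,1]$ and $s>0$, and let $X^1_0,\dots,X_0^N$ be independent with law $\rho_0$. Suppose that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\EE|A|=1$, and $\rho_0$ is a product of standard Cauchy laws.
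\item \ref{A4} holds, and $\EE|A|<1<\EE|A|^{1+\gamma}$ for $\gamma:=\beta_0/(5n)$.
\item \ref{A4} and \ref{A5} hold, and $\EE|A|<1$. In this case let $\gamma>0$ be any number with $\EE|A|^{1+\gamma}>1$.
\end{enumerate}
In case (a), let $K_N$ be any sequence tending to infinity. In cases (b) and (c), let $\rho_0$ have full support and a finite second moment, and put $K_N:=N^{4n\gamma}$.

For every $\varepsilon>0$ and every sufficiently small $\delta>0$ there is $C_0$ with the following property. With probability tending to one as $N\to\infty$, uniformly in $\alpha\ge C_0\log N$, we have $\tau\le K_N$, and there is a NE $x^*$ such that
\begin{equation}\label{concl}
|v_\tau-x^*|\le\varepsilon\qquad\text{and}\qquad\frac1N\sum_{i=1}^N\min\{1,|X^i_\tau-x^*|^2\}\le\varepsilon\,.
\end{equation}
\end{thm}

\begin{rmk}
For fixed $h$, the function $s\mapsto\EE|A|$ increases continuously from $1-h$ to $\infty$. It equals one at a single value $s_1$; for example, $s_1=\sqrt{\pi/2}$ when $h=1$. At $s=s_1$, Jensen's inequality gives $\EE|A|^{1+\beta_0/(5n)}>1$. By continuity, the noise condition in (b) holds on an interval $(s_0,s_1)$ that depends only on $h$, $M$ and $d$. The noise condition in (c) holds for every pair $\lambda,\sigma>0$ once $\Delta t$ is small, since $\EE|A|=1-\lambda\Delta t+o(\Delta t)$.

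There is no conflict with the mean-field limit of \cite{HW}. In (a) the initial law has no first moment, and in (b) and (c) the time horizon grows like a power of $N$.
\end{rmk}

\paragraph{An auxiliary scheme.} Put $R:=\bar c_2+1$, and let $\eta\in(0,\delta]$ be chosen later. We modify \eqref{alg} by replacing $v_j$ with $b(Z_j)$ whenever these two points are more than $\eta$ apart. Then
\begin{equation}\label{resp}
|v_j-b(Z_j)|\le\eta\qquad\text{and}\qquad|v_{j,a}|\le R\qquad\text{for all } j,a\,.
\end{equation}
All lemmas below concern this scheme. At the end we show that, with high probability, no replacement is made up to time $\tau$.

Let $\FF_j$ be generated by the initial data and the multipliers up to step $j$. The lemmas use only \eqref{resp} and the $\FF_j$-measurability of $v_j$, so they are uniform in $\alpha$. Constants $c,C>0$ do not depend on $N$, $j$ or $\alpha$, and $N$ is large. A statement about step $j$ holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$, uniformly in $j$. It then holds w.o.p.\ for polynomially many $j$ simultaneously.

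Put $Y^i_j:=X^i_j-v_j$ and $\Sigma_{j,a}:=\frac1N\big(\sum_i(Y^i_{j,a})^2\big)^{1/2}$. Then
\begin{equation}\label{rec}
Y^i_{j+1,a}=A^i_{j+1,a}Y^i_{j,a}+v_{j,a}-v_{j+1,a}\,,\qquad Z_{j+1}=(1-h)Z_j+hv_j+\zeta_{j+1}\,.
\end{equation}
Given $\FF_j$, the $\zeta_{j+1,a}$ are independent centered Gaussians with standard deviations $s\Sigma_{j,a}$. We have $|Y^i_{j,a}|\le U^i_{j,a}$, where
\begin{equation}\label{U}
U^i_{0,a}:=|X^i_{0,a}|+R\,,\qquad U^i_{j+1,a}:=|A^i_{j+1,a}|U^i_{j,a}+2R\,.
\end{equation}
The processes $U^1,\dots,U^N$ are independent and identically distributed. Since $\mu<1$, they satisfy $\sup_j\EE(U^i_{j,a})^{1/2}<\infty$.

Fix $r>0$. Call step $j$ \emph{covered} if every ball $B_r(y)\subset\R^d$ with $|y|\le\bar c_2$ contains a particle of each player. Let $\nu_j$ be the minimum, over the players, of the number of their particles in $[2R,3R]^d$.

\begin{lem}\label{cover}
W.o.p., step $0$ is covered and $\nu_0\ge cN$. W.o.p., if $\nu_j\ge\sqrt N$, then step $j+1$ is covered and $\nu_{j+1}\ge\theta^d\nu_j/2$.
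\end{lem}
\begin{proof}
A step is covered as soon as each swarm meets each ball in a fixed finite family of balls of radius $r/2$. The first claim follows from Chernoff's bound, because $\rho_0$ has full support.

Given $\FF_j$, the particles move independently. For a particle in $[2R,3R]^d$, the new coordinates are independent Gaussians with means in $[-R,3R]$ and standard deviations in $[sR,4sR]$. It lands in any given ball of the family with probability at least $c$. By scaling, it stays in $[2R,3R]^d$ with probability at least $\theta^d$. Chernoff's bound gives the second claim.
\end{proof}

\begin{lem}\label{dwell}
There are $L\in\mathbb N$ and $\delta_1,\eta_1>0$ such that the following holds w.o.p.\ when $\eta\le\eta_1$. If $Z_{j-L},\dots,Z_j\in B_{\delta_1}(x^*)$ for some NE $x^*$, then $\tau\le j$.
\end{lem}
\begin{proof}
For $\varepsilon'\in(0,\delta/2]$, let $\tilde U^i$ start from $U^i_{j-L}$ at step $j-L$ and follow \eqref{U} with $2\varepsilon'$ in place of $2R$. Then
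\[
\EE(\tilde U^i_{j,a})^{1/2}\le C\mu^L+\sqrt{2\varepsilon'}/(1-\mu)\,.
\]
Choose $L$ and $\varepsilon'$ so that $\PP(|\tilde U^i_j|>\delta)\le\delta/2$. By independence, w.o.p.\ at most $\delta N$ indices satisfy $|\tilde U^i_j|>\delta$.

The set of NE is compact and $b$ is continuous. So there are $\delta_1\le\varepsilon'$ and $\eta_1$ such that $Z_l\in B_{\delta_1}(x^*)$ implies $v_l\in B_{\varepsilon'}(x^*)$, for every NE $x^*$. Under the hypothesis of the lemma we get $|v_j-Z_j|\le\delta$, and \eqref{rec} gives $|Y^i_{j,a}|\le\tilde U^i_{j,a}$. Both tests in \eqref{stop} are met.
\end{proof}

Let $\tau'$ be the first $j\ge L$ at which the hypothesis of Lemma \ref{dwell} holds. For $H\ge1$, call step $j$ \emph{$H$-diffuse} if $|Z_j|\le H$ and $1/H\le\Sigma_{j,a}\le H$ for all $a$.

\begin{lem}\label{steer}
For every $H$ there is $c_H>0$ such that $\PP(\tau'\le j+L+1\mid\FF_j)\ge c_H$ whenever step $j$ is $H$-diffuse.
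\end{lem}
\begin{proof}
Fix a NE $x^*$ and condition on $\FF_j$. By \eqref{rec}, $Z_{j+1}\in B_{\delta_1}(x^*)$ with probability at least some $2c'>0$ depending on $H$. Also,
\[
\big|\Sigma_{j+1,a}-\Sigma_{j,a}\sqrt{G_a}\big|\le2R/\sqrt N\,,
\]
where $G_a$ is a convex combination of the $(A^i_{j+1,a})^2$ with $\FF_j$-measurable weights. We have $\EE G_a=\EE A^2$, and by convexity $\EE G_a^{-1/4}\le\EE|A|^{-1/2}<\infty$. By Markov's inequality there is therefore $H'$, independent of $N$, such that with probability at least $c'$ step $j+1$ is $H'$-diffuse and $Z_{j+1}\in B_{\delta_1}(x^*)$. Apply this $L+1$ times.
\end{proof}

These lemmas suffice for case (a). The next four concern cases (b) and (c), where coverage must be maintained for polynomially many steps.

Choose $1<p<p_1<2$ with $\EE|A|^{p_1}<1$, and put $\Gamma:=N^{1/p}$. By Minkowski's inequality, $\sup_j\EE(U^i_{j,a})^{p_1}<\infty$. There is $C_1\ge1$, independent of $\eta$, such that w.o.p.
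\begin{gather}
\sum_{i,a}\min\{1,U^i_{j,a}/\Gamma\}^p\le\log^2N\,,\qquad\sum_{i,a}\min\{\Gamma,U^i_{j,a}\}\le C_1N\,,\label{E1}\\
\#\{i:|U^i_j|\le C_1\}\ge N/2\,,\qquad|A^i_{j+1,a}|\le\log N\,,\qquad|\zeta_{j+1,a}|\le\Sigma_{j,a}\log N\,.\label{E2}
\end{gather}
Indeed, a sum $S$ of independent variables with values in $[0,\ell]$ satisfies $\PP(S\ge2\EE S+u)\le e^{-u/\ell}$. Apply this to the two sums over $i$ in \eqref{E1}, with $\ell=n$ and $\ell=n\Gamma$; their means are $O(1)$ and $O(N)$. The bounds \eqref{E2} follow from Hoeffding's inequality and Gaussian tails. Define
\[
W_j:=\sum_{i,a}(U^i_{j,a}/\Gamma)^{1/2}\,\mathbf 1\{U^i_{j,a}>\Gamma\}\,.
\]
Then $\EE W_j\le\sum_{i,a}\EE(U^i_{j,a}/\Gamma)^p\le C$. Call step $j$ \emph{calm} if $W_j\le\log^3N$.

\begin{lem}\label{compact}
Assume \ref{A4}. There are $L_1\in\mathbb N$ and $\eta_2>0$ with the following property. Let $z_0,\dots,z_{L_1}$ satisfy $|z_{l,a}|\le R+2C_1$ and $|z_{l+1}-F(z_l)|\le2\eta_2$. Then either $L+1$ consecutive terms lie in $B_{\delta_1}(x^*)$ for one NE $x^*$, or for every $a$ there is $l<L_1$ with $|b_a(z_{l+1})-b_a(z_l)|\ge4\eta_2$.
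\end{lem}
\begin{proof}
Otherwise, take counterexamples with $L_1=k$ and $\eta_2=1/k$. A diagonal subsequence converges to a bounded orbit $(z_l)$ of $F$ on which some $b_a$ equals a constant $c$. Then $z_{l,a}\to c$. The set of accumulation points of the orbit is nonempty, compact, forward invariant and contained in $\{z_a=c\}$. By \ref{A4} it contains a NE $x^*$. Since $F$ is continuous and fixes $x^*$, the orbit has $L+1$ consecutive terms in $B_{\delta_1/2}(x^*)$. This contradicts the choice of the counterexamples for large $k$.
\end{proof}

From now on $\eta\le\min\{\eta_1,\eta_2\}$ and $L_2:=L_1+2$. Call step $j$ \emph{active} if $\tau'\le j+L_2$, or if for every $a$ there is $l\in[j,j+L_2)$ with $|v_{l+1,a}-v_{l,a}|\ge2\eta$. This event belongs to $\FF_{j+L_2}$. By \eqref{resp}, an increment of $b_a(Z_l)$ of size at least $4\eta$ produces such an increment of $v_{l,a}$.

\begin{lem}\label{refill}
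There is $c_*>0$ such that the following hold w.o.p.
\begin{enumerate}[label=(\roman*)]
\item If step $j$ is active and $\tau'>j+L_2$, then $\nu_{j+L_2+1}\ge c_*N$.
\item If step $j$ is calm, then it is active and $\sum_{i,a}|Y^i_{j+L_2+1,a}|\le2C_1N$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Start with the indices $i$ for which $|U^i_j|\le C_1$. There are at least $N/2$ of them. For $l=j,\dots,j+L_2$ in turn, retain $i$ only if, for every $a$,
\[
X^i_{l+1,a}\in[2R,3R]\ \text{ when }|Y^i_{l,a}|\ge\eta\,,\qquad|A^i_{l+1,a}|\le1\ \text{ when }|Y^i_{l,a}|<\eta\,.
\]
An index retained so far has $|Y^i_{l,a}|\le\max\{C_1,4R\}$. Given $\FF_l$, it is retained again with probability at least $c$, independently of the others. By Chernoff's bound, w.o.p.\ at least $c_*N$ indices remain at the end.

Fix a remaining $i$ and a coordinate $a$. Take $l\in[j,j+L_2)$ with $|v_{l+1,a}-v_{l,a}|\ge2\eta$. If $|Y^i_{l,a}|<\eta$, then $|Y^i_{l+1,a}|\ge\eta$ by \eqref{rec}. In either case the coordinate enters $[2R,3R]$ by step $l+2$. It then stays there until step $j+L_2+1$, since its distance from the consensus coordinate is at least $R\ge\eta$.

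(ii) Write $\|U_l\|^2:=\sum_{i,a}(U^i_{l,a})^2$. By \eqref{E1}, $\|U_j\|^2\le\Gamma^2(\log^2N+W_j^4)$. By \eqref{E2},
\[
\|U_{l+1}\|\le\|U_l\|\log N+2R\sqrt{nN}\,.
\]
Since $\sqrt N\le\Gamma$, we get $\|U_l\|\le\Gamma\log^CN$ for $j\le l\le j+L_2+1$. For these $l$ it follows that $|\zeta_{l+1}|=o(1)$ and
\[
\sum_{i,a}|Y^i_{l,a}|\le C_1N+\|U_l\|^2/\Gamma\le2C_1N\,.
\]
Hence $|Z_{l,a}|\le R+2C_1$ and $|Z_{l+1}-F(Z_l)|\le2\eta_2$. Lemma \ref{compact} shows that step $j$ is active.
\end{proof}

The last two lemmas are proved in the Appendix. Put
\[
T_N:=\Big\lfloor\frac{\log N}{4\log(2/\theta^d)}\Big\rfloor\,,\qquad\text{so that}\quad(\theta^d/2)^{T_N}\ge N^{-1/4}\,.
\]

\begin{lem}\label{window}
In cases (b) and (c), let $\eta$ be sufficiently small. With probability tending to one, every interval $[j,j+T_N]$ with $0\le j\le K_N$ contains an active step.
\end{lem}

Call step $j$ \emph{ready} if $\nu_j\ge c_*N$ and $\sum_{i,a}|Y^i_{j,a}|\le2C_1N$.

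\begin{lem}\label{ignite}
If $\EE|A|<1<\EE|A|^{1+\gamma}$ and step $j$ is ready, then
\[
\PP(\tau'\le j+C\log N\mid\FF_j)\ge cN^{-3n\gamma}\,.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\delta$, and then fix $\eta\le\delta$ as required by the relevant lemmas. Let $q,r$ be given by \ref{A3} for the accuracy $\eta/(2\sqrt M)$, and use this $r$ in the definition of a covered step. We first show that, with probability tending to one,
\begin{equation}\label{goal}
\tau'\le K_N\qquad\text{and every step } j\le\tau'\text{ is covered}\,.
\end{equation}

\textbf{Case (a).} Fix $j$ and a coordinate $a$, which we omit from the notation. Write
\[
X^i_j=\Pi^i_jX^i_0+D^i_j\,,\qquad\Pi^i_j:=A^i_1\cdots A^i_j\,.
\]
Then $D^i_0=0$ and $D^i_{l+1}=v_l+A^i_{l+1}(D^i_l-v_l)$, so $\EE(D^i_l)^2$ is bounded in $N$ for each fixed $l$. The averages $\bar D_l:=\frac1N\sum_iD^i_l$ satisfy $\bar D_{l+1}=(1-h)\bar D_l+hv_l$ up to an error of order $N^{-1/2}$ in $L^2$. Consequently, with errors $o(1)$ in probability,
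\[
|Z_j-S_j|\le R+o(1)\,,\qquad\Sigma_j=\sqrt{Q_j}+o(1)\,,
\]
where $S_j:=\frac1N\sum_i\Pi^i_jX^i_0$ and $Q_j:=\frac1{N^2}\sum_i(\Pi^i_jX^i_0)^2$.

Let $g^1,\dots,g^N$ be new independent standard Gaussians. We integrate over the Cauchy variables first, and then use the law of large numbers with $\EE|\Pi^i_j|=1$. This gives
\begin{align*}
\EE e^{\mathrm itS_j}&=\EE\exp\Big(-\frac{|t|}N\sum_i|\Pi^i_j|\Big)\to e^{-|t|}\,,\\
\EE e^{-t^2Q_j/2}&=\EE\exp\Big(\frac{\mathrm it}N\sum_ig^i\Pi^i_jX^i_0\Big)=\EE\exp\Big(-\frac{|t|}N\sum_i|g^i\Pi^i_j|\Big)\to e^{-|t|\sqrt{2/\pi}}\,.
\end{align*}
Thus $S_j$ and $Q_j$ converge in law to distributions on $\R$ and $(0,\infty)$ that do not depend on $j$. Given $\varepsilon'>0$, we can therefore choose one $H$ such that
\[
\limsup_{N\to\infty}\PP(\text{step $j$ is not $H$-diffuse})\le\varepsilon'\qquad\text{for every } j\,.
\]

Fix an integer $K$. By Markov's inequality, at least half of the steps $j<K$ are $H$-diffuse, except with probability $2\varepsilon'+o(1)$. Apply Lemma \ref{steer} at the first $H$-diffuse step, then at the first one at least $L+1$ steps later, and so on. These are stopping times, so
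\[
\limsup_{N\to\infty}\PP(\tau'>K+L+1)\le2\varepsilon'+(1-c_H)^{\lfloor K/(2L+2)\rfloor}\,.
\]
By Lemma \ref{cover}, w.o.p.\ all steps up to $K+L+1$ are covered. Letting $K\to\infty$ and then $\varepsilon'\to0$ proves \eqref{goal}.

\textbf{Cases (b) and (c).} Each step fails to be calm with probability at most $C/\log^3N$. So, with probability tending to one, at least $K_N/4$ steps $j\le K_N/2$ are calm. If $\tau'>K_N$, then by Lemma \ref{refill} each of them gives a ready step $j+L_2+1$. Selecting ready steps successively, at least $C\log N$ apart, we obtain at least $cK_N/\log N$ stopping times at which the event in Lemma \ref{ignite} fails. Therefore
\[
\PP(\tau'>K_N)\le o(1)+\exp\big(-cN^{4n\gamma}N^{-3n\gamma}/\log N\big)\to0\,.
\]

Now let $t\le\min\{\tau',K_N\}$, and work on the events of Lemmas \ref{cover}, \ref{refill} and \ref{window}. If $t\le T_N+L_2+1$, iterating Lemma \ref{cover} from step $0$ shows that step $t$ is covered. Otherwise there is an active step $j\in[t-L_2-2-T_N,\,t-L_2-2]$. Since $j+L_2<\tau'$, we have $\nu_{j+L_2+1}\ge c_*N$. At most $T_N$ applications of Lemma \ref{cover} give $\nu_{t-1}\ge c_*N^{3/4}$, and one more shows that step $t$ is covered. This proves \eqref{goal}.

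\textbf{Return to the original algorithm.} In case (a) we may assume $K_N\le N$. So in all cases $K_N\le N^\beta$ for some $\beta>0$. The uniform bound on $\EE(U^i_{j,a})^{1/2}$ gives
\[
\PP\Big(\max_{j\le K_N,\,i,\,a}U^i_{j,a}>N^{2\beta+3}\Big)\le CN^{-1/2}\,.
\]
Outside this event, Proposition \ref{lap} shows that at each covered step $j\le K_N$,
\[
|X^m_\alpha(\rho^{m,N}_j;Z_{j,-m})-\bar x_m(Z_{j,-m})|\le\frac\eta{2\sqrt M}+CN^{2\beta+4}e^{-\alpha q}\le\frac\eta{\sqrt M}\,,
\]
provided $\alpha\ge C_0\log N$ with $C_0:=(2\beta+5)/q$. By \eqref{goal}, no replacement is then made up to time $\tau'$. By Lemma \ref{dwell}, $\tau\le\tau'\le K_N$. Thus, with probability tending to one, the original algorithm agrees with the auxiliary scheme through time $\tau$ and stops at the same step.

Finally, $|Z_\tau-b(Z_\tau)|\le\delta+\eta\le2\delta$. Since $b$ is bounded and continuous, every $z$ with $|z-b(z)|\le2\delta$ lies within a distance $e(\delta)$ of some NE, where $e(\delta)\to0$ as $\delta\to0$. The two quantities in \eqref{concl} are therefore at most $\delta+e(\delta)$ and $\delta+(2\delta+e(\delta))^2$. Both are at most $\varepsilon$ when $\delta$ is small.
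\end{proof}

\section{Examples}\label{sec3}

Any bounded continuous maps $\bar x_m$ are the best responses of the game $\TE_m(x;y)=\min\{1,|x-\bar x_m(y)|\}$. This game satisfies \ref{A1}--\ref{A3}, and also assumptions (A3) and (A4) of \cite{CHQ}. It is therefore enough to specify $b$.

\subsection{Failure of the mean-field dynamics above the threshold}

\begin{proposition}\label{sharp}
Let $\bar c_1>c_{\rm crit}$, with $c_{\rm crit}$ as in \eqref{crit}. There is a game with $\bar c_1$-Lipschitz best responses and the unique NE $0$ that has the following property. For all $\lambda,\sigma>0$ and almost every initial mean $z_0\in B_1(0)$, there is $\varepsilon_0>0$ such that
\[
\liminf_{\alpha\to\infty}\ \min_{t\le T}V(t)\ge\varepsilon_0\qquad\text{for every } T>0\,.
\]
\end{proposition}
\begin{proof}
For small $\phi>0$ we define a normal matrix $J\in\R^{n\times n}$ with zero diagonal blocks. Its block rows are denoted by $J_m$. For $d\ge2$, put
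\[
J:=\frac{\mathbf 1\mathbf 1^\top-I_M}{M-1}\otimes\bigg(\begin{pmatrix}1&-\phi\\\phi&1\end{pmatrix}\oplus0_{d-2}\bigg)\,.
\]
The nonzero eigenvalues are $1\pm\mathrm i\phi$ and $-(1\pm\mathrm i\phi)/(M-1)$. The operator norms of the block rows satisfy $\|J_m\|^2=(1+\phi^2)/(M-1)$.

For $d=1$, put $J_{mm}:=0$ and
\[
J_{mm'}:=\frac2{M-2}\cos\frac{2\pi(m-m')}M+\frac{2\phi}M\sin\frac{2\pi(m-m')}M\qquad(m\ne m')\,.
\]
This circulant matrix has the eigenvalues $1\pm\mathrm i\phi$ on the Fourier modes $\mp1$, and $-2/(M-2)$ on all other modes. Its rows satisfy $\|J_m\|^2=2/(M-2)+2\phi^2/M$.

In both cases choose $\phi$ so that $\|J_m\|<\bar c_1$. Let $\chi:\R\to[0,1]$ be $\varepsilon'$-Lipschitz, equal to one on $(-\infty,0]$ and equal to zero for large arguments. Define
\[
\bar x_m(z_{-m}):=\chi(\log|z_{-m}|)\,J_mz\,,\qquad\bar x_m(0):=0\,.
\]
These maps are bounded and $(1+\varepsilon')\|J_m\|$-Lipschitz, hence $\bar c_1$-Lipschitz for small $\varepsilon'$. If $z\ne0$ were a fixed point of $b$, then with $t:=\chi(\log|z|)$ we would have
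\[
|z_m-tJ_mz|\le\varepsilon'\bar c_1|z_{-m}|\log\frac{|z|}{|z_{-m}|}\le\varepsilon'\bar c_1|z|\qquad\text{for all } m\,.
\]
This is impossible for small $\varepsilon'$, because $I-tJ$ is invertible for every $t\in[0,1]$. So $0$ is the only NE.

On $B_1(0)$, the first equation in \eqref{limit} is $\dot z=\lambda(J-I)z$. Since $J$ is normal and its eigenvalues have real part at most one, the ball is forward invariant. Let $P$ be the orthogonal projection onto the invariant plane of the eigenvalues $1\pm\mathrm i\phi$. Then $|Pz_t|$ is constant. The convergence to \eqref{limit} holds for all $\lambda,\sigma$ and any Lipschitz $b$, and $V(t)\ge|\EE X_t|^2$. The claim follows with $\varepsilon_0:=|Pz_0|^2$.
\end{proof}

\subsection{Games satisfying the non-degeneracy conditions}\label{sec:gen}

Let $P=(P_m(z_{-m}))_m$ be bounded and continuous. The shifted costs $\TE_m(x-P_m(y);y)$ again satisfy \ref{A1}--\ref{A3}, and their best response map is $b+P$. Put $k_0:=(n+1)^M+1$. Let $\mathcal P$ be the finite-dimensional space of those $P$ for which each coordinate of $P_m$ is a polynomial of degree at most $k_0$ in the hyperbolic tangents of the coordinates of $z_{-m}$.

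\begin{proposition}\label{generic}
Fix $h\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $b$ is locally Lipschitz, then $b+P$ satisfies \ref{A4} for Lebesgue-almost every $P\in\mathcal P$.
\item Every Lipschitz best response map, whatever its constant, is a uniform limit of best response maps that satisfy both \ref{A4} and \ref{A5}.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $a$ belong to player $m$. Consider tuples $(z_0,\dots,z_{l-1})$, with $l\le k_0$, whose $a$-th coordinates are equal. For each player $m'$, let $w_{m'}$ be the number of distinct blocks $z_{j,m'}$, and let $u_{m'}$ be the number of distinct vectors $z_{j,-m'}$. Put $w_*:=\max_{m'}w_{m'}$.

Fix one of the finitely many patterns of coincidences between blocks. The tuples with this pattern form an open subset of a linear space of dimension $d\sum w_{m'}-(w_m-1)$. Append a point $z_l$, and require $z_0,\dots,z_l$ to be an orbit segment for the map $F$ associated with $b+P$. This prescribes $P_{m'}$ at $u_{m'}$ distinct points. By polynomial interpolation, we obtain $d\sum u_{m'}$ independent affine conditions on $P$, with coefficients that are locally Lipschitz in the points.

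We have $u_{m'}\ge w_{m''}$ whenever $m''\ne m'$. If $w_m=w_*$, sum this along a cyclic permutation of $[M]$. Otherwise use $u_m\ge w_*$ and a cyclic permutation of $[M]\setminus\{m\}$, which has no fixed point because $M\ge3$. In both cases
\[
\sum u_{m'}\ge\sum w_{m'}+w_*-w_m\,.
\]
So the number of conditions exceeds the dimension of the set of tuples by at least $w_*-1$.

Suppose either that $z_l=z_0$ and $w_*\ge2$, or that $z_l$ is free and $w_*\ge n+2$. Then there are more conditions than parameters. Solving the conditions locally, we see that the admissible $P$ lie in countably many Lipschitz images of sets of dimension less than $\dim\mathcal P$. They form a null set.

Take $P$ outside all these null sets, and consider an orbit in a hyperplane $\{z_a=c\}$. Its first $k_0$ points cannot be distinct, since $k_0\le w_*^M$ would force $w_*\ge n+2$. So it enters a cycle of length at most $k_0$. This cycle must have $w_*=1$, and is therefore a NE.

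(ii) Let $\psi(t):=\operatorname{dist}(t,\mathbb Z)$ and fix $\varepsilon'>0$. For $P\in\mathcal P$ with Lipschitz constant at most one, put
\[
\tilde b_a(z):=b_a(z)+P_a(z)+\varepsilon'\sum_{a''}\psi(\Omega^{a''}z_{a''})\,,
\]
where $a''\in[n]$ runs over the coordinates of the opponents of the owner of $a$. We claim that the following holds for large $\Omega$, uniformly in $P$ and $z$. Each function $t\mapsto g(z+te_{a'})$ in \ref{A5} has difference quotients of modulus at least one on every piece of a partition of $[0,1]$ into at most $C(\Omega)$ intervals. This implies \ref{A5}.

If $a$ and $a'$ belong to different players, cut at the kinks of $\psi(\Omega^{a'}(z_{a'}+t))$. On each piece the quotients have modulus $\varepsilon'\Omega^{a'}(1+o(1))$ as $\Omega\to\infty$.

If they belong to the same player, make the same cuts. On each piece, every coordinate $F_{a''}$ of an opponent is monotone in $t$, with quotients of modulus $h\varepsilon'\Omega^{a'}(1+o(1))$. Let $a^*$ be the largest such index, and cut again where $\Omega^{a^*}F_{a^*}$ crosses a kink of $\psi$. The term $a^*$ of $\tilde b_a\circ F$ now has quotients of modulus $h\varepsilon'^2\Omega^{a^*+a'}(1+o(1))$. All other terms are $O(\Omega^{a^*+a'-1})$-Lipschitz. This proves the claim.

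With $\Omega$ fixed, part (i) provides an arbitrarily small $P$ for which \ref{A4} holds as well. Since $\varepsilon'$ was arbitrary, (ii) follows.
\end{proof}

For an example without stability, take $d=1$, $h=1$ and $\chi(t):=\max\{-1,\min\{1,2t\}\}$. Put $\bar x_1:=-\chi(z_M)$ and $\bar x_m:=\chi(z_{m-1})$ for $m\ge2$. Consider any best response map whose coordinates are uniformly within $1/2$ of these. It leaves the closed set $\{\min_m|z_m|\ge1/2\}$ invariant. It has no fixed point in that set, since the signs would be inconsistent. So the best response iteration started there never approaches a NE. By Proposition \ref{generic}, some of these maps satisfy \ref{A4} and \ref{A5}, and Theorem \ref{main} applies to them in all three cases.

\section{Conclusion}

The Lipschitz condition of \cite{CHQ} is a limitation of the mean-field dynamics, for which the exact threshold is \eqref{crit}. The finite-particle algorithm finds a global NE without it, under the conditions of Theorem \ref{main}.

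That theorem is asymptotic in $N$ and gives no explicit swarm size. Its mechanism is a random search, so we do not claim efficiency in high dimension. It controls the output and the truncated variance at the stopping time, and makes no assertion about later times. We do not know whether \ref{A5} can be omitted when the noise is weak, or whether the convergence statement of Theorem \ref{mfthm}(ii) holds at the endpoint $\bar c_1=\sqrt{2/(M-2)}$ for $d=1$.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{track}]
Take $\eta<1/(2\sqrt M)$, with $q,r$ from \ref{A3}. Put $g(u):=(1-u^2)_+^3$. For $|y|\le\bar c_2$, define
\[
\varphi_y(x):=\prod_{k=1}^dg\big(\sqrt d\,(x_k-y_k)/r\big)\,,\qquad x\in\R^d\,.
\]
This function is $C^2$, and $0\le\varphi_y\le\mathbf 1_{B_r(y)}$. By the support assumption and compactness, $\EE\varphi_y(X_{0,m})\ge c>0$ uniformly in $y$ and $m$.

For $1/2\le u^2<1$ we have $g''(u)=6(1-u^2)(5u^2-1)\ge9(1-u^2)$. Hence, for every real $w$,
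\[
-\lambda wg'(u)+\frac{\sigma^2}2w^2g''(u)\ge-\frac{\lambda^2g'(u)^2}{2\sigma^2g''(u)}\ge-\frac{2\lambda^2}{\sigma^2}g(u)\,.
\]
For $u^2\le1/2$ we have $g(u)\ge1/8$, so the left side is at least $-Cg(u)$ when $w$ is bounded.

As long as $|v_t-b(z_t)|\le1$, the point $v_t$ is bounded, and It\^o's formula gives
\[
\frac d{dt}\EE\varphi_y(X_{t,m})\ge-C\,\EE\varphi_y(X_{t,m})\,,
\]
with $C$ independent of $\alpha$ and $y$. On that part of $[0,T]$ we therefore have $\rho^m_t(B_r(y))\ge ce^{-CT}$. By \eqref{moments}, the second moments are bounded there independently of $\alpha$. Proposition \ref{lap} gives
\[
|v_t-b(z_t)|\le\sqrt M\,(\eta+C_Te^{-\alpha q})\,.
\]
This bound holds at $t=0$ unconditionally, and it is less than one for large $\alpha$. The function $t\mapsto v_t-b(z_t)$ is continuous, by \ref{A1} and the moment assumption. So the bound holds on all of $[0,T]$. Let $\alpha\to\infty$ and then $\eta\to0$.
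\end{proof}

\begin{proof}[Proof of Lemma \ref{window}]
\textbf{Case (b).} Write $u:=U^i_{l,a}/\Gamma$ and $u':=U^i_{l+1,a}/\Gamma$. If $u>1$, then
\[
\EE[\sqrt{u'}\mid\FF_l]\le\big(\mu+\sqrt{2R/\Gamma}\big)\sqrt u\,.
\]
If $u\le1$, then
\[
\EE[\sqrt{u'}\,\mathbf 1\{u'>1\}\mid\FF_l]\le\EE[(u')^p\mid\FF_l]\le C(u^p+1/N)\,.
\]
Let $E_l\in\FF_l$ be the event that step $l$ is not calm and satisfies \eqref{E1}. Summing over $i$ and $a$, we obtain on $E_l$
\[
\EE[W_{l+1}\mid\FF_l]\le(\mu+o(1))W_l+C\log^2N\le\sqrt\mu\,W_l\,.
\]
Since $W_{j+T_N}\ge1$ on $E_{j+T_N}$, iteration gives
\[
\PP(E_j\cap\dots\cap E_{j+T_N})\le\mu^{T_N/2}\,\EE W_j\le CN^{-\beta_0}\,.
\]
Here $K_N=N^{4\beta_0/5}$, and \eqref{E1} holds w.o.p. A union bound shows that, with probability tending to one, each of the intervals contains a calm step. That step is active by Lemma \ref{refill}(ii).

\textbf{Case (c).} We have $\PP(\max_aU^i_{l,a}>\Gamma)\le CN^{-p_1/p}$. So the probability that this occurs for at least $k$ indices $i$ is at most $(CN^{1-p_1/p})^k$. Fix $k$ so large that this is $o(1/K_N)$. By \eqref{E1} and the Cauchy--Schwarz inequality, with probability tending to one,
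\begin{equation}\label{reg}\tag{A.1}
|Z_{l,a}|\le R+C_1+\sqrt k\,\Sigma_{l,a}\qquad\text{for all } a
\end{equation}
holds at every step $l\le2K_N$.

We claim that for every $\varepsilon'>0$ and all sufficiently small $\eta$,
\begin{equation}\label{claim}\tag{A.2}
\PP\big(\text{step $j$ is not active, and \eqref{reg} holds on }[j,j+L_1]\ \big|\ \FF_j\big)\le(L_1+3n)\varepsilon'\,.
\end{equation}
The event in \eqref{claim} belongs to $\FF_{j+L_2}$. The probability that it occurs at all of the steps $j,j+L_2,j+2L_2,\dots$ in $[j,j+T_N]$ is thus at most $((L_1+3n)\varepsilon')^{T_N/L_2}$. The numbers $L_1$, $L_2$ and $T_N$ do not depend on $\varepsilon'$ or $\eta$. For small $\varepsilon'$ this bound is $o(1/K_N)$, and the lemma follows.

To prove \eqref{claim}, note that \ref{A5} implies, for every $\varsigma>0$,
\begin{equation}\label{anti}\tag{A.3}
\lim_{\eta'\to0}\ \sup_{z,\,c,\,\varsigma'\ge\varsigma}\PP\big(|g(z+\varsigma'\xi e_{a'})-c|\le\eta'\big)=0\,.
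\end{equation}
Indeed, the suprema of the density of $\varsigma'\xi$ over the intervals between consecutive integers have a sum that is bounded uniformly in $\varsigma'\ge\varsigma$.

Choose $\varsigma_0\le C_1/\sqrt k$ so small that $\PP(|\zeta_{l+1}|>\eta_2\mid\FF_l)\le\varepsilon'$ whenever $\max_a\Sigma_{l,a}\le\varsigma_0$. Consider first the outcomes on which $\max_a\Sigma_{l,a}\le\varsigma_0$ and \eqref{reg} hold for all $l\in[j,j+L_1]$. Outside an event of conditional probability at most $L_1\varepsilon'$, Lemma \ref{compact} then applies to $Z_j,\dots,Z_{j+L_1}$, and step $j$ is active.

On the other outcomes in \eqref{claim}, let $l\in[j,j+L_1]$ be the first step with $\Sigma_{l,a'}>\varsigma_0$ for some $a'$, and take the least such $a'$. Condition on $\FF_l$ and fix $a$. It suffices to show that, except with probability $3\varepsilon'$, one of the next two increments of $b_a(Z)$ has size at least $4\eta$.

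If $a$ and $a'$ belong to different players, condition also on the coordinates of $\zeta_{l+1}$ other than $a'$. Then \eqref{anti} gives $|b_a(Z_{l+1})-b_a(Z_l)|>4\eta$ except with probability $\varepsilon'$, provided $\eta$ is small.

If both belong to player $m$, the same argument gives $\eta'>0$, independent of $\eta$, such that
\[
|b_a(F(Z_{l+1}))-b_a(Z_l)|>2\eta'
\]
except with probability $\varepsilon'$. The function $b_a$ is uniformly continuous and does not depend on block $m$. By \eqref{resp} and \eqref{rec}, there is therefore $\varsigma_1>0$ such that the following holds for all small $\eta$. If $\Sigma_{l+1,a''}\le\varsigma_1$ for every coordinate $a''$ of the opponents of $m$, then
\[
|b_a(Z_{l+2})-b_a(F(Z_{l+1}))|\le\eta'
\]
except with $\FF_{l+1}$-conditional probability $\varepsilon'$. One of the two increments then has size at least $\eta'/2$, which exceeds $4\eta$ for small $\eta$. If instead $\Sigma_{l+1,a''}>\varsigma_1$ for such a coordinate $a''$, apply the argument for different players at step $l+1$, with $\varsigma_1$ in place of $\varsigma_0$. Summing the exceptional probabilities over $a$ proves \eqref{claim}.
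\end{proof}

\begin{proof}[Proof of Lemma \ref{ignite}]
By Lemma \ref{steer}, it suffices to reach an $H$-diffuse step, for a constant $H$, within $C\log N$ steps and with conditional probability at least $cN^{-3n\gamma}$.

\textbf{Growth over a block of steps.} Let $A_1,A_2,\dots$ be independent copies of $A$. There are $\ell\in\mathbb N$ and $\Lambda>1$ with
\[
\PP(|A_1\cdots A_\ell|\ge2\Lambda)>\Lambda^{-1-\gamma}\,.
\]
Otherwise $(\EE|A|^{u})^\ell$ would be bounded in $\ell$ for every $u\in(0,1+\gamma)$, contradicting $\EE|A|^{1+\gamma}>1$. For a large constant $y_0$, the event
\[
|A_1\cdots A_\ell|\ge2\Lambda\,,\qquad2R\sum_{l=1}^\ell|A_{l+1}\cdots A_\ell|\le y_0
\]
still has probability at least $\Lambda^{-1-\gamma}$. Call a block of $\ell$ multipliers with this property \emph{expanding}. By \eqref{rec}, an expanding block takes a value $|Y|\ge y_0$ to a value at least $2\Lambda|Y|-y_0\ge\Lambda|Y|$, whatever the consensus points do.

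\textbf{One distant particle per coordinate.} Condition on $\FF_j$, and fix a coordinate $a$, which we omit from the notation. Let $\hat U^i$ follow the recursion \eqref{U} from $\hat U^i_j:=|Y^i_j|$. Then, for $t\ge j$,
\[
|Y^i_t|\le\hat U^i_t\,,\qquad\EE\hat U^i_t\le|Y^i_j|+\frac{2R}{1-\EE|A|}\,.
\]
Since step $j$ is ready, there is a constant $C_2\ge1$ with $\EE\sum_i\hat U^i_t\le C_2N/2$ for all $t\ge j$. Also, at least $c_*N$ indices satisfy $R\le|Y^i_j|\le4R$.

Let $k$ be the least integer with $\Lambda^ky_0\ge C_2N$, and put $t:=j+1+k\ell$. Thus $t-j\le C\log N$. For each index $i$ with $R\le|Y^i_j|\le4R$, let $E_i$ be the intersection of three events:
\begin{enumerate}[label=(\arabic*)]
\item $|A^i_{j+1}|\ge2+y_0/R$, and the next $k$ blocks of multipliers of particle $i$ are expanding;
\item $\hat U^i_t\le N^{1+2\gamma}$;
\item $\sum_{i'\ne i}\hat U^{i'}_t<C_2N$.
\end{enumerate}
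Event (1) has probability at least $cN^{-1-\gamma}$. It implies $|Y^i_{j+1}|\ge y_0$, and hence $|Y^i_t|\ge C_2N$. By Markov's inequality, (2) fails with probability at most $CN^{-1-2\gamma}$. Event (3) has probability at least $1/2$ and is independent of (1) and (2). So $\PP(E_i)\ge cN^{-1-\gamma}$.

By (1) and (3), the events $E_i$ are disjoint. Their union has probability at least $cN^{-\gamma}$. It depends only on the multipliers of coordinate $a$, so the unions for different coordinates are conditionally independent. All $n$ of them occur with probability at least $cN^{-n\gamma}$.

\textbf{Concluding the proof.} On this event, condition on $\FF_t$. In each coordinate, the distinguished index $i$ satisfies $N\le|Y^i_t|\le N^{1+2\gamma}$. The density of $|A|$ is bounded below on $[0,2]$, so
\[
N\le|A^i_{t+1}Y^i_t|\le2N
\]
has probability at least $cN^{-2\gamma}$. Independently, $\sum_{i'\ne i}|A^{i'}_{t+1}Y^{i'}_t|\le2C_2N$ has probability at least $1/2$. With probability at least $cN^{-2n\gamma}$, both events occur in all coordinates. Then, by \eqref{alg} and \eqref{rec},
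\[
1-\frac{2R}N\le\Sigma_{t+1,a}\le2+2C_2+2R\,,\qquad|Z_{t+1,a}|\le R+2+2C_2\qquad\text{for all } a\,.
\]
So step $t+1$ is $H$-diffuse for a constant $H$. The total conditional probability is at least $cN^{-3n\gamma}$.
\end{proof}

\end{document}
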